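\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\Lg}{\mathsf{L}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\KB}{\mathsf{KB}}
\newcommand{\KDB}{\mathsf{KDB}}
\newcommand{\KTB}{\mathsf{KTB}}
\newcommand{\rf}{\mathsf{ref}}
\newcommand{\sy}{\mathsf{sym}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tp}{\mathrm{tp}}

\title{Uniform interpolation between $\D$ and $\KTB$:\\ nested sequents and a complete classification}
\author{Claude}
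\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van der Giessen, Jalali, and Kuznets established uniform interpolation for nested sequents in the modal logics $\K$, $\D$, and $\T$. We extend their theorem to the logics obtained from $\K$ or $\D$ by adding the reflexivity axiom, the symmetry axiom, or both, under a fixed number of boxes. Our main result is a converse for serial logics. Let $\Lg$ be a normal extension of $\D$ that does not prove transitivity even after reflexivity and symmetry are added; every logic between $\D$ and $\KTB$ is of this kind. Then $\Lg$ has uniform interpolation if and only if it has Craig interpolation, if and only if it is one of the serial logics just described. Neither Kripke completeness nor finite axiomatizability is assumed. In particular, the logics between $\D$ and $\T$ with uniform interpolation are exactly $\D$ and $\D\oplus\Box^n(\Box p\to p)$ for $n\ge0$.
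\end{abstract}

\section{Introduction}

A uniform interpolant removes an atom from a formula while keeping everything the formula says about the other atoms. Once a logic is known to admit this operation, one would like to know which of the logics around it do. This paper answers that question for a large class of modal logics containing $\D$ and $\T$.

Recall that a logic $\Lg$ has the \emph{Craig interpolation property} (CIP) if for every theorem $\phi\to\psi$ there are theorems $\phi\to\theta$ and $\theta\to\psi$ such that all atoms of $\theta$ are shared by $\phi$ and $\psi$. It has the \emph{uniform interpolation property} (UIP) if for every $\phi$ and $p$ there is a formula $\forall p\phi$, built from the atoms of $\phi$ other than $p$, such that
\[
\vdash_\Lg\psi\to\phi\quad\Longleftrightarrow\quad\vdash_\Lg\psi\to\forall p\phi
\]
for all $\psi$ without $p$. The dual interpolant is $\neg\forall p\neg\phi$. The UIP implies the CIP.

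Pitts~\cite{Pitts} introduced the proof-theoretic approach to the UIP, which B\'{\i}lkov\'a~\cite{Bilkova} and Iemhoff~\cite{Iemhoff} developed for modal logics. Van der Giessen, Jalali, and Kuznets~\cite{GJK21} formulated the property for nested sequents, in terms of bisimulations, and proved it for $\K$, $\D$, and $\T$. They also treated $\mathsf{S5}$ with hypersequents and asked for an extension to the remaining logics of the modal cube that have the UIP. Their later paper~\cite{GJK23} deals with extensions of $\mathsf{K5}$. The algebraic and semantic proofs for $\K$ are due to Ghilardi~\cite{Ghilardi} and Visser~\cite{Visser}. Visser's method was applied to the symmetric logics $\KB$, $\KDB$, and $\KTB$ by Kurahashi~\cite{Kurahashi} and to basic tense logic by Sano~\cite{Sano}.

These are results about particular logics. The best-known complete classification concerns transitive logics: Maksimova~\cite{Mak79} showed that only finitely many normal extensions of $\mathsf{S4}$ have the CIP, and Santschi and Vooijs~\cite{SV} recently finished the list. Without transitivity, a general sufficient condition is known: a canonical logic whose frames are defined by universal Horn sentences has the CIP~\cite{MV}. Among symmetric logics, Kostrzycka~\cite{Kos16,Kos18} found infinite families with and without interpolation. We are not aware of an earlier classification for the interval from $\D$ to $\KTB$, or for its part from $\D$ to $\T$.

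Write $\rf$ for $\Box p\to p$ and $\sy$ for $p\to\Box\Diamond p$, and consider the logics
\begin{equation}\label{eq:list}
\D,\qquad \D\oplus\Box^n\rf,\qquad \D\oplus\Box^n\sy,\qquad \D\oplus\Box^n\rf\oplus\Box^n\sy\qquad(n\ge0).
\end{equation}
For $n=0$ the last three are $\T$, $\KDB$, and $\KTB$. We first show that all these logics, and their counterparts over $\K$, have the nested-sequent property of~\cite{GJK21} (Theorem~\ref{thm:pos}). We then prove that there are no others in the following sense (Theorem~\ref{thm:main}): \emph{if a normal logic $\Lg\supseteq\D$ has the CIP and $\Lg\oplus\rf\oplus\sy$ does not prove $\Box p\to\Box\Box p$, then $\Lg$ occurs in~\eqref{eq:list}.} Hence the CIP and the UIP coincide on this class of logics.

The first result is the easier one. The CIP of these logics already follows from~\cite{MV}, and our interpolants adapt the familiar constructions for $\K$ by types and cover normal forms (see~\cite{Six}). The second result starts from Maksimova's idea of using interpolation to amalgamate models~\cite{Mak79,Mak91}. The obstacle is that the CIP provides some amalgam but says little about its accessibility relation. We amalgamate repeatedly, always over a finite cluster, until paths in the model can be tracked in a tree. This lets us copy a single failure of reflexivity or symmetry to all paths of a given length.

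Section~\ref{sec:prelim} introduces the logics and recalls nested sequents. Section~\ref{sec:pos} constructs the interpolants, Section~\ref{sec:class} proves the classification, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Formulas are built from $\bot$, $\top$, and literals $p,\overline p$ with $\land,\lor,\Box,\Diamond$. Negation and implication are defined by De Morgan duality. All logics are normal, $\Lg\oplus\phi$ is the least normal logic containing $\Lg$ and $\phi$, and $\D=\K\oplus\Diamond\top$. We put $\Box^{<0}\phi:=\top$ and $\Box^{<j+1}\phi:=\phi\land\Box\Box^{<j}\phi$.

A \emph{path of length $j$} in a frame $(W,R)$ is a sequence $x_0Rx_1R\cdots Rx_j$, possibly with repetitions. The \emph{height} of a world is the supremum of the lengths of the paths ending in it.

\begin{definition}
For $a,b\in\mathbb N\cup\{\infty\}$ let
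\[
\K_{a,b}:=\K\oplus\Box^a\rf\oplus\Box^b\sy,\qquad \D_{a,b}:=\K_{a,b}\oplus\Diamond\top,
\]
where an axiom with exponent $\infty$ is omitted. The pair $(a,b)$ is \emph{matched} if $a=b$ or one of $a,b$ is $\infty$. An \emph{$(a,b)$-frame} is a frame such that
\begin{itemize}
\item if $a<\infty$, then $xRx$ for every $x$ of height at least $a$;
\item if $b<\infty$, then $xRy$ implies $yRx$ for every $x$ of height at least $b$.
\end{itemize}
A \emph{$\K_{a,b}$-model} is a model on an $(a,b)$-frame, and a \emph{$\D_{a,b}$-model} is a serial one.
\end{definition}

The logics in~\eqref{eq:list} are the $\D_{a,b}$ with $(a,b)$ matched. All the axioms are Sahlqvist formulas, with the above conditions as their correspondents. By Sahlqvist's theorem~\cite{BRV}, $\K_{a,b}$ and $\D_{a,b}$ are sound and complete for their models, and the canonical frame of any extension of $\K_{a,b}$ is an $(a,b)$-frame.

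\begin{lemma}\label{lem:matched}
If $a,b<\infty$ and $n=\min(a,b)$, then $\D_{a,b}=\D_{n,n}$. If $(a,b)$ is matched, then $\Box^j\rf\in\D_{a,b}$ iff $j\ge a$, and $\Box^j\sy\in\D_{a,b}$ iff $j\ge b$.
\end{lemma}
\begin{proof}
In a serial $(a,b)$-frame, a world of height at least $n$ lies on a cycle of length $1$ or $2$, so its height is infinite. This gives the first claim. For the second, consider $\mathbb N$ with edges $i\to i+1$ for all $i$, loops at all $i\ge a$, and edges $i+1\to i$ for all $i\ge b$. For matched $(a,b)$ this is a serial $(a,b)$-frame. It refutes $\Box^j\rf$ for $j<a$ and $\Box^j\sy$ for $j<b$.
\end{proof}

The remaining notions follow~\cite{GJK21}. A \emph{nested sequent} $\Gamma$ is a finite tree with a finite multiset $\Gamma_\sigma$ of formulas at each node $\sigma$. The \emph{level} $|\sigma|$ is the distance of $\sigma$ from the root. An \emph{interpretation} $\I$ of $\Gamma$ in a model $\M$ maps nodes to worlds so that $\I(\sigma)R\I(\tau)$ whenever $\tau$ is a child of $\sigma$. We write $\M,\I\models\Gamma$ if, for some $\sigma$, some formula of $\Gamma_\sigma$ is true at $\I(\sigma)$. A \emph{multiformula} is built by conjunction and disjunction from expressions $\sigma:\phi$, where $\sigma:\phi$ holds under $\I$ if $\phi$ is true at $\I(\sigma)$. Finally, $(\M,\I)\sim_p(\M',\I')$ means that some bisimulation respecting all atoms except $p$ relates $\I(\sigma)$ to $\I'(\sigma)$ for every $\sigma$.

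\begin{definition}[BNUIP]\label{def:bnuip}
Let $\Lambda$ be $\K_{a,b}$ or $\D_{a,b}$. It has the \emph{bisimulation nested-sequent uniform interpolation property} if for all $\Gamma$ and $p$ there is a multiformula $A_p(\Gamma)$ such that, for every interpretation $\I$ of $\Gamma$ in a $\Lambda$-model $\M$:
\begin{enumerate}[(i)]
\item $A_p(\Gamma)$ uses only nodes of $\Gamma$ and atoms of $\Gamma$ other than $p$;
\item if $\M,\I\models A_p(\Gamma)$, then $\M,\I\models\Gamma$;
\item if $\M,\I\not\models A_p(\Gamma)$, then $\M',\I'\not\models\Gamma$ for some interpretation $\I'$ in a $\Lambda$-model $\M'$ with $(\M,\I)\sim_p(\M',\I')$.
\end{enumerate}
\end{definition}

\begin{lemma}[cf.~\cite{GJK21}]\label{lem:uip}
The BNUIP implies the UIP.
\end{lemma}
\begin{proof}
For the one-node sequent $\phi$, the multiformula $A_p(\phi)$ amounts to a formula $\xi$. By (ii) and completeness, $\xi\to\phi$ is a theorem. If $\psi$ does not contain $p$ and $\psi\land\neg\xi$ is satisfiable in a $\Lambda$-model, then so is $\psi\land\neg\phi$, by (iii). Hence $\xi$ serves as $\forall p\phi$.
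\end{proof}

\section{Uniform interpolation for nested sequents}\label{sec:pos}

Fix a matched pair $(a,b)$, a nested sequent $\Gamma$, and an atom $p$. Let $\Sigma$ be the set of subformulas of the formulas in $\Gamma$, and let $d\ge1$ bound their modal depth. We use the saturation conditions of the usual nested rules~\cite{Bru}, but impose those for reflexivity and symmetry only from levels $a$ and $b$ on.

\begin{definition}[Saturation]
A set $\Delta\subseteq\Sigma$ is \emph{$j$-saturated} if
\begin{itemize}
\item it contains neither $\top$ nor a pair $q,\overline q$;
\item it contains both disjuncts of each of its disjunctions and at least one conjunct of each of its conjunctions;
\item in case $j\ge a$, it contains $\phi$ whenever it contains $\Diamond\phi$.
\end{itemize}
For such $\Delta$ we write $\Delta\rhd_j\Pi$ if $\Pi$ is $(j+1)$-saturated, $\Diamond\phi\in\Delta$ implies $\phi\in\Pi$, and, in case $j\ge b$, $\Diamond\phi\in\Pi$ implies $\phi\in\Delta$.
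\end{definition}

For $j$-saturated $\Delta$, let $A^0_j(\Delta)$ be the disjunction of the literals in $\Delta\setminus\{p,\overline p\}$, and let
\begin{equation}\label{eq:rec}
A^{k+1}_j(\Delta):=A^0_j(\Delta)\ \lor\ \Diamond\bigwedge_{\Delta\rhd_j\Pi}A^k_{j+1}(\Pi)\ \lor\ \bigvee_{\Box\phi\in\Delta}\Box\bigwedge_{\substack{\Delta\rhd_j\Pi\\ \phi\in\Pi}}A^k_{j+1}(\Pi).
\end{equation}
A \emph{saturation} $\Theta$ of $\Gamma$ assigns to each node $\sigma$ a $|\sigma|$-saturated set $\Theta_\sigma$ containing the formulas of $\Gamma_\sigma$, so that $\Theta_\sigma\rhd_{|\sigma|}\Theta_\tau$ for each child $\tau$ of $\sigma$. Define
\[
A_p(\Gamma):=\bigwedge_\Theta\ \bigvee_\sigma\ \sigma:A^d_{|\sigma|}(\Theta_\sigma),
\]
where $\Theta$ ranges over all saturations. Empty conjunctions are true and empty disjunctions are false.

\begin{example}
Let $(a,b)=(1,\infty)$ and $\phi=\Diamond p\lor\overline p$. The set $\{\phi,\Diamond p,\overline p\}$ is $0$-saturated, and the interpolant of $\phi$ is equivalent to $\bot$. No $1$-saturated set contains $\phi$, so the interpolant of $\Box\phi$ is equivalent to $\top$.
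\end{example}

\begin{theorem}\label{thm:pos}
For every matched pair $(a,b)$, the logics $\K_{a,b}$ and $\D_{a,b}$ have the BNUIP, and hence the UIP.
\end{theorem}
\begin{proof}
Condition (i) holds by construction.

For (ii), let $\Delta_x$ be the set of formulas of $\Sigma$ that are false at $x$. If $x$ has height at least $j$, then $\Delta_x$ is $j$-saturated and $\Delta_x\rhd_j\Delta_y$ for each successor $y$. By induction on $k$, the formula $A^k_j(\Delta_x)$ is false at $x$. Indeed, each successor $y$ refutes the conjunct of~\eqref{eq:rec} with $\Pi=\Delta_y$, and each $\Box\phi\in\Delta_x$ gives a successor $y$ with $\phi\in\Delta_y$. Now suppose $\M,\I\not\models\Gamma$. Since $\I(\sigma)$ has height at least $|\sigma|$, the sets $\Theta_\sigma:=\Delta_{\I(\sigma)}$ form a saturation, and the corresponding conjunct of $A_p(\Gamma)$ is false.

For (iii), choose a saturation $\Theta$ whose conjunct is false under $\I$. We build a tree whose nodes carry quadruples $(x,\Delta,j,k)$. Here $j$ is the level of the node, $x$ has height at least $j$, and $A^k_j(\Delta)$ is false at $x$. We call $k$ the \emph{rank}.
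\begin{enumerate}[(1)]
\item Start with the tree of $\Gamma$, where $\sigma$ carries $(\I(\sigma),\Theta_\sigma,|\sigma|,d)$.
\item Recursively, give each node $(x,\Delta,j,k+1)$ a new child $(y,\Pi,j+1,k)$ for all $y$ and $\Pi$ such that $xRy$, $\Delta\rhd_j\Pi$, and $A^k_{j+1}(\Pi)$ is false at $y$.
\item Each node sees its children. It also sees itself if its level is at least $a$, and its parent if the level of the parent is at least $b$.
\item To each node $(x,\Delta,j,0)$ attach a copy of the submodel generated by $x$, identifying the node with the copy of $x$.
\end{enumerate}
Let $\pi$ send each world of the resulting frame to the world of $\M$ it came from. Pull the valuation back along $\pi$, except that $p$ is true at a tree node iff $\overline p$ belongs to its set $\Delta$. This defines $\M'$, and we put $\I'(\sigma):=\sigma$.

The map $\pi$ preserves edges, because of the height condition. It also lifts edges: at nodes of positive rank because the second disjunct of~\eqref{eq:rec} is false, and elsewhere by step (4). Thus $(\M,\I)\sim_p(\M',\I')$, and $\M'$ is serial if $\M$ is.

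Next we check that the frame is an $(a,b)$-frame. Put $n=\min(a,b)$. A node of positive rank and level $j<n$ has height $j$, so nothing is required of it. A node of positive rank and level at least $n$ meets both requirements by step (3), since $(a,b)$ is matched. Any other world $w$ lies in an attached copy and has height at most that of $\pi(w)$. It therefore inherits the requirements from $\M$, as the edges out of $w$ added in step (3) are symmetric.

Finally, by induction on $\phi$, if $\phi\in\Delta$ has modal depth at most $k$, then $\phi$ is false at any node $(x,\Delta,j,k)$. Atomic formulas are handled by $A^0_j(\Delta)$, the valuation of $p$, and saturation. The Boolean cases follow from saturation. For $\Box\psi$, the last disjunct of~\eqref{eq:rec} supplies a child of rank $k-1$ whose set contains $\psi$. For $\Diamond\psi$, every successor is a tree node of rank at least $k-1$, and its set contains $\psi$ by saturation or by $\rhd$. Hence $\M',\I'\not\models\Gamma$.
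\end{proof}

\begin{remark}
In~\cite{GJK21}, the models for $\K$, $\D$, and $\T$ are finite trees with loops nowhere, at the leaves, and everywhere, respectively. The construction preserves each of these classes, so it also gives the BNUIP in its original form.
\end{remark}

\section{Classification of serial logics}\label{sec:class}

\begin{theorem}\label{thm:main}
Let $\Lg\supseteq\D$ be a normal logic such that $\Lg\oplus\rf\oplus\sy$ does not prove $\Box p\to\Box\Box p$. The following are equivalent:
\begin{enumerate}[(1)]
\item $\Lg$ has the CIP;
\item $\Lg$ has the UIP;
\item $\Lg=\D_{a,b}$ for a matched pair $(a,b)$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:pos}, only the implication from (1) to (3) remains. Until it is proved, we fix a logic $\Lg$ that satisfies the hypothesis and has the CIP. Let $a$ be least with $\Box^a\rf\in\Lg$ and let $b$ be least with $\Box^b\sy\in\Lg$, with value $\infty$ if there is no such number. Put $n:=\min(a,b)$. Then $\D_{a,b}\subseteq\Lg$, and $(a,b)$ is matched by Lemma~\ref{lem:matched} and minimality. We must show that $\Lg\subseteq\D_{a,b}$.

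\subsection{Amalgamating models}

Since $\Lg$ may be Kripke incomplete, we work with models rather than frames.

\begin{definition}
A \emph{structure} is a model that is generated by a distinguished \emph{root}, interprets a set of atoms called its \emph{vocabulary}, and makes every theorem of $\Lg$ over this vocabulary true at every world. Its \emph{$r$-ball} consists of the worlds reachable from the root in at most $r$ steps. A structure $\M'$ is an \emph{expansion} of $\M$ if its vocabulary contains that of $\M$ and the two roots satisfy the same formulas over the vocabulary of $\M$.

A \emph{marking} of a structure is a function on its worlds that takes finitely many values on each ball and each of whose fibers is defined by a formula. It is \emph{finite} if it has finitely many values. An \emph{$m$-coloring} is a marking with $m$ values, called colors, such that every world has a successor of every color.
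\end{definition}

We rename atoms whenever necessary, so that vocabularies are disjoint and infinitely many fresh atoms remain. The following facts will be used without mention.
\begin{itemize}
\item A set of formulas is $\Lg$-consistent iff it holds at the root of a structure. When we pass from a consistent set to a structure, we take a generated submodel of the canonical model. Its frame is an $(a,b)$-frame.
\item An expansion may have a different frame. However, a formula $\phi$ true throughout $\M$ is true throughout every expansion, because the root satisfies all $\Box^k\phi$. The formulas defining a marking of $\M$ therefore define a marking of the expansion, which we denote by the same letter. It keeps all properties expressible by formulas at the root or at all worlds.
\item If $f$ is a marking and $\alpha$ is any function on its values, we may add fresh atoms for the fibers of $\alpha\circ f$, or for any unions of fibers of $f$. The result is still a structure. Indeed, each new atom agrees with a formula on any given ball, truth of a formula at a world depends only on some ball, and $\Lg$ is closed under substitution.
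\end{itemize}

The next lemma is an instance of Robinson's joint consistency argument. It is our only use of the CIP.

\begin{lemma}[Amalgamation]\label{lem:amalg}
Let two structures with disjoint vocabularies have $m$-colorings $\alpha$ and $\beta$, with the same colors and the same value at the roots. Then they have a common expansion in which $\alpha=\beta$.
\end{lemma}
\begin{proof}
Add the same $m$ fresh atoms to both structures to name the colors. Having the same color is a bisimulation for these atoms. Suppose the union of the theories of the two roots were inconsistent. Then $\vdash_\Lg\phi\to\neg\psi$ for some $\phi$ true at the first root and some $\psi$ true at the second. An interpolant would distinguish the roots using only the color atoms, which is impossible. A structure for the union is the required expansion.
\end{proof}

Structures are serial, so a constant function is a $1$-coloring. Hence any two structures with disjoint vocabularies have a common expansion.

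We now use the hypothesis that transitivity fails. The proof amalgamates over the two-element cluster, whose special position among the frames for $\KTB$ was established by Miyazaki~\cite{Miy}.

\begin{lemma}[Hexagon]\label{lem:hex}
Some structure has a marking $e$ with values in $\mathbb Z_6$ such that, for every world $w$, the values of $e$ on the successors of $w$ are exactly $e(w)-1$, $e(w)$, and $e(w)+1$.
\end{lemma}
\begin{proof}
By compactness it suffices to achieve this, for each $r$, at all worlds $w$ of the $r$-ball.

The canonical model of $\Lg\oplus\rf\oplus\sy$ has a world refuting $\Diamond\Diamond p\to\Diamond p$. This world generates a reflexive, symmetric, connected structure, in which any world may be taken as the root. Let $d(w)$ be the distance from $w$ to the set where $p$ holds. This is a marking, and it takes the value $2$. Call $w$ a \emph{dead end} if $d(w)\ge2$ and no successor of $w$ has a larger value of $d$. If there are no dead ends, then $d$ is unbounded, and we take $e:=d\bmod 6$ and a root with $d=r+2$. Otherwise we proceed in three steps.

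\emph{Step 1.} Fix $i\ge2$ such that the set $C$ of dead ends with $d=i$ is nonempty. This set is definable, so the distance $h$ to $C$ is a marking. It has the following properties:
\begin{itemize}
\item $h$ changes by at most $1$ along an edge, and every world has a successor with the same value;
\item every world with $h\ge1$ has a successor with a smaller value;
\item every world with $h\le1$ has a successor with a larger value.
\end{itemize}
Only the last needs an argument. A world in $C$ has a successor with $d=i-1$, which is outside $C$. Every world with $h\le1$ has $d\in\{i-1,i\}$. If $h(w)=1$ and $d(w)=i-1$, then $w$ has a successor with $d=i-2$. If $h(w)=1$ and $d(w)=i$, then $w$ is not a dead end and has a successor with $d=i+1$. In both cases this successor has $h=2$.

\emph{Step 2.} We claim that for every $k\ge1$ some structure has $\{0,1\}$-valued markings $c,s_1,\dots,s_k$, all equal to $0$ at the root, such that
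\begin{enumerate}[(H1)]
\item every edge changes at most one of them;
\item every world has an outgoing edge that changes none of them and one that changes $c$;
\item every world with $s_l=0$ has a successor with $s_l=1$.
\end{enumerate}

For $k=1$, take two copies of the structure from Step~1, with markings $h_1,h_2$, rooted at worlds with $h_1=0$ and $h_2=1$. Amalgamate them over the $2$-colorings $h_1\bmod2$ and $(h_2+1)\bmod2$. At every world exactly one of $h_1,h_2$ is now odd. So an edge changes either both or neither of them; in the first case we call it \emph{moving}. Let $S$ be the set where $h_1+h_2=1$. Every world has a moving edge to a world outside $S$: raise the odd value if it is $1$, and lower it otherwise. Every world in $S$ also has a moving edge into $S$: lowering the value $1$ to $0$ forces the other value up to $1$. Let $s_1$ be $0$ on $S$ and $1$ elsewhere, and put $c:=(h_1+s_1)\bmod2$. A moving edge changes exactly one of $c,s_1$. The other edges change neither, and every world has such an edge. This gives (H1)--(H3).

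Given the markings for $k$, the function $\pi:=(c+s_1+\dots+s_k)\bmod2$ is a $2$-coloring by (H1) and (H2). Amalgamate with a new copy of the structure for $k=1$, with markings $c',s'$, so that $\pi=c'$. Put $s_{k+1}:=s'$. An edge changes one of $c,s_1,\dots,s_k$ iff it changes $c'$, and then it does not change $s'$. This gives (H1). It also shows that an edge changing neither $c'$ nor $s'$ changes none of the markings. The remaining conditions are inherited.

\emph{Step 3.} Take $k=2r+2$ and
\[
e:=(s_1+\dots+s_{r+1})-(s_{r+2}+\dots+s_{2r+2})\bmod 6.
\]
By (H1), an edge changes $e$ by at most $1$, and at a world of the $r$-ball at most $r$ of the $s_l$ equal $1$. So each bracket has a zero term. By (H1)--(H3), such a world has successors with all three required values.
\end{proof}

\begin{corollary}\label{cor:colors}
For every $m\ge1$, every structure has an expansion with an $m$-coloring.
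\end{corollary}
\begin{proof}
Colors can be merged, and any two structures have a common expansion. So it suffices to find structures with arbitrarily many colors. The marking $e\bmod3$ is a $3$-coloring. Suppose we have an $m$-coloring with $m\ge3$. Take two copies $\alpha,\beta$ of it, with the colors named so that $\alpha=0$ and $\beta\ne0$ at the roots. Amalgamate over two colors so that $\alpha=0$ holds exactly where $\beta\ne0$. Then $(\alpha,\beta)$ is a coloring with $2m-2>m$ colors.
\end{proof}

\subsection{Unfolding into a tree}

A word is \emph{reduced} if it has no factor of the form $\xi\xi$ or $\xi\eta\xi$, where $\xi,\eta$ are letters. Let $f$ be a finite marking with value $\xi_0$ at the root. The reduced words $\xi_0\cdots\xi_j$ over the values of $f$ form a tree, in which the displayed word has \emph{level} $j$. The \emph{neighbors} of a word are the word itself, its parent, and its children.

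Every word has exactly one neighbor ending in any given letter. Hence an arbitrary word starting with $\xi_0$ determines a walk in the tree. The end of this walk is unchanged if a factor $\xi\xi$ or $\xi\eta\xi$ is replaced by $\xi$.

\begin{definition}
An \emph{unfolding} of $f$ is a marking $g$ with values in this tree such that $g$ sends the root to $\xi_0$, the last letter of $g(w)$ is $f(w)$, and $g(v)$ is a neighbor of $g(w)$ whenever $wRv$. We say that $w$ \emph{lies at} $g(w)$.
\end{definition}

\begin{lemma}[Unfolding]\label{lem:unfold}
A structure with a finite marking $f$ has an expansion with an unfolding of $f$.
\end{lemma}
\begin{proof}
First add a coloring $\lambda$ with colors $0,\dots,11$. A \emph{chart} consists of a finite reflexive symmetric graph $G$ and an edge-preserving marking $u$ with values in $G$ such that $f$ and $\lambda$ factor through $u$. We then regard $f$ and $\lambda$ as functions on $G$ as well. The marking $(f,\lambda)$ into a complete graph is a chart. Cycles in $G$ have at least three vertices, and the \emph{girth} is the length of a shortest cycle.

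We show that a chart of finite girth $\ell$ yields a chart of larger girth in some expansion. This uses the standard device of lengthening short cycles by double covers.

Let $Z$ be a cycle of length $\ell$. Any vertex is adjacent to at most three vertices of $Z$, counting itself. For a vertex on $Z$ this holds because $Z$ has no chords. A vertex off $Z$ with four neighbors on it would lie on a cycle of length at most $\ell/4+2<\ell$.

Define $\chi_Z\colon G\to\mathbb Z_3$ by giving two consecutive vertices of $Z$ the values $1$ and $2$, the rest of $Z$ the value $0$, and all other vertices the value $\lambda\bmod3$. For each residue, every world has successors with four different values of $\lambda$ in that residue class, and $u$ maps at least one of them outside $Z$. So $\chi_Z\circ u$ is a $3$-coloring. Amalgamate with the structure of Lemma~\ref{lem:hex}, after adding a constant to $e$ so that the colors of the roots agree. We obtain a marking $e_Z$ into $\mathbb Z_6$ that changes by at most $1$ along edges and equals $\chi_Z\circ u$ modulo $3$. Do this for all cycles $Z$ of length $\ell$ in turn.

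Let $G'$ consist of the tuples $(v,(i_Z)_Z)$ with $v\in G$, $i_Z\in\mathbb Z_6$, and $i_Z\equiv\chi_Z(v)\pmod 3$. Two tuples are adjacent if their first components are adjacent and their other components differ by at most $1$. Then $(u,(e_Z)_Z)$ is a chart into $G'$, and the projection $G'\to G$ is bijective on neighborhoods. A cycle of length at most $\ell$ in $G'$ would therefore project to a closed walk without loops or immediate reversals, and so to a cycle $Z$ of length $\ell$. But going once around $Z$ changes $i_Z$ by $3$. Hence $G'$ has girth greater than $\ell$.

Now take a fresh atom $q_t$ for each word $t$ of the tree, and let $\phi_t$ say that $f$ equals the last letter of $t$. Consider the theory of the original root, together with $q_{\xi_0}$ and all formulas
\[
\Box^k\neg(q_t\land q_{t'})\quad(t\ne t'),\qquad\qquad
\Box^k\Bigl(q_t\to\phi_t\land\Box\bigvee\{q_{t'}\mid t'\text{ is a neighbor of }t\}\Bigr).
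\]
A structure for this set is the desired expansion, so it suffices to satisfy the part with $k<r$, for each $r$. Take a chart $u$ of girth greater than $2r$. Consider walks in its graph that have length at most $r$ and start at the image of the root. Two such walks with the same end become equal when loops and immediate reversals are deleted. Hence their $f$-words lead to the same word of the tree. Make $q_t$ true at $w$ iff $u(w)$ is the end of such a walk whose $f$-word leads to $t$. This satisfies all the formulas with $k<r$.
\end{proof}

\subsection{Spreading failures of reflexivity and symmetry}

For a finite set $\Sigma$ of formulas, the \emph{$\Sigma$-type} $\tp(w)$ is the set of formulas of $\Sigma$ true at $w$. A path from the root is \emph{$\Sigma$-reduced} if its sequence of $\Sigma$-types is a reduced word. It is \emph{reduced} if it is $\Sigma$-reduced for some $\Sigma$. Enlarging $\Sigma$ preserves this property. The existence of a path with given types is expressed by a formula at the root, so it passes to expansions.

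The next lemma makes every path imitate a given reduced path, unless at some point it stands still or steps back.

\begin{lemma}[Steering]\label{lem:steer}
Let $x_0,\dots,x_j$ be a $\Sigma$-reduced path from the root of a structure $\M$. There is a common expansion of finitely many renamed copies $\M^c$ of $\M$ with the following property. Write $\phi^c$ for the copy of $\phi$ and put $\tp^c(y):=\{\phi\in\Sigma\mid y\models\phi^c\}$. Then for every path $y_0,\dots,y_j$ from the root there is a $c$ such that one of the following holds:
\begin{enumerate}[(A)]
\item $\tp^c(y_i)=\tp(x_i)$ for all $i\le j$;
\item there are $i<j$ and $i'\in\{i-1,i\}$ with $i'\ge0$ such that $\tp^c(y_i)=\tp(x_i)$ and $\tp^c(y_{i+1})=\tp(x_{i'})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Add a coloring $\lambda$ with colors $0,\dots,5$, and choose a path with the given types in the expansion, again called $x_0,\dots,x_j$. Let $X_j$ be the set of worlds with the same type and the same $\lambda$ as $x_j$. For $i<j$, let $X_i$ be the set of worlds that have the same type and the same $\lambda$ as $x_i$ and have a successor in $X_{i+1}$. These sets are definable, and $x_i\in X_i$. By Lemma~\ref{lem:unfold} we may assume an unfolding of
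\[
f(w):=\bigl(\tp(w),\ \lambda(w),\ \{i\mid w\in X_i\}\bigr).
\]
Call a word $\xi_0\cdots\xi_i$ of the tree \emph{special} if $i\le j$ and each $\xi_k$ records membership in $X_k$. The root word is special.

Fix $c=(c_0,\dots,c_j)\in\{0,1\}^{j+1}$ with $c_0=0$, and color the words as follows:
\begin{itemize}
\item a special word of level $i$ gets $c_i$;
\item a non-special child of a special word of level $i<j$ gets $1-c_{i+1}$;
\item every other word gets the parity of the value of $\lambda$ in its last letter.
\end{itemize}
Give each world the color of the word at which it lies. We check that this is a $2$-coloring. Let $w$ lie at $t$. A successor of $w$ lies at a child of $t$ whenever its value of $\lambda$ differs from those of $t$ and of the parent of $t$. So $w$ has successors at children of $t$ with at least four values of $\lambda$, and these include both parities. This suffices unless $t$ is special of level $i<j$. In that case, a child whose value of $\lambda$ is not $\lambda(x_{i+1})$ provides the color $1-c_{i+1}$. Moreover, $w\in X_i$ has a successor in $X_{i+1}$. Since the given path is $\Sigma$-reduced, this successor lies neither at $t$ nor at its parent. So it lies at a special child and has color $c_{i+1}$.

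Consider a path from the root with colors $c_0,\dots,c_j$. As long as it moves to children, it stays on special words. If it always does so, then (A) holds. Otherwise, its first step that does not move to a child witnesses (B).

The statement that (A) or (B) holds for all paths with colors $c$ is a formula at the root. Take one renamed copy of the construction for each $c$, and amalgamate all the copies over their $2$-colorings. In the result, every path of length $j$ from the root has one of the color sequences $c$.
\end{proof}

\begin{definition}
A formula $\delta$ \emph{spreads to depth $j$} if $\Box^{<j}\gamma$ is $\Lg$-consistent for some disjunction $\gamma$ of substitution instances of $\delta$.
\end{definition}

\begin{corollary}\label{cor:spread}
Suppose that for each $i<j$ some structure has a reduced path of length $i$ from the root to a world satisfying an instance of $\delta$. Then $\delta$ spreads to depth $j$.
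\end{corollary}
\begin{proof}
We use induction on $j$, the case $j=0$ being trivial. For the step to $j+1$, a common expansion gives a root satisfying $\Box^{<j}\gamma$ and a $\Sigma$-reduced path $x_0,\dots,x_j$ ending in an instance $\delta'$ of $\delta$. Add $\delta'$ and the subformulas of $\Box^{<j}\gamma$ to $\Sigma$, and apply Lemma~\ref{lem:steer}. Put $\gamma':=\bigvee_c(\gamma\lor\delta')^c$.

Worlds reached in fewer than $j$ steps satisfy $\gamma'$. Consider a path $y_0,\dots,y_j$ from the root. In case (A), $y_j\models(\delta')^c$. In case (B), $y_{i+1}\models\Box^{<j-i'}\gamma^c$, and only $j-i-1<j-i'$ steps remain, so $y_j\models\gamma^c$. Hence the root satisfies $\Box^{<j+1}\gamma'$.
\end{proof}

We apply this to the formulas
\begin{gather*}
\delta_0:=p\land\Box\overline p,\qquad \delta_1:=p\land\Diamond\Box\overline p,\qquad \delta_2:=p\land\Box\Box\overline p,\\
\varepsilon_k:=p\land\bigwedge_{l=1}^k\Diamond(\rho_l\land\Box\overline p),\qquad\text{where }\rho_l:=r_l\land\bigwedge_{l'\le k,\ l'\ne l}\overline{r_{l'}}.
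\end{gather*}
Informally, $\delta_0$ says that a world has no loop, $\delta_1$ that some edge leaving it cannot be reversed, $\delta_2$ that no such edge can be reversed, and $\varepsilon_k$ that there are $k$ distinguishable irreversible edges. By the choice of $a$ and $b$, the formula $\Diamond^i\delta_0$ is $\Lg$-consistent for $i<a$, and $\Diamond^i\delta_1$ is $\Lg$-consistent for $i<b$. We also need a simple observation.
\begin{itemize}
\item[$(*)$] If $w$ satisfies an instance of $\delta_0$ or $\delta_2$ whose subformulas are in $\Sigma$, then no successor of $w$ has the same $\Sigma$-type as $w$.
\end{itemize}
For $\delta_0$ this is immediate. If $w\models\phi\land\Box\Box\neg\phi$ and $wRv$, then $v\models\Box\neg\phi$. Equality of types would give $w\models\Box\neg\phi$ and $v\models\phi$, a contradiction.

\begin{lemma}\label{lem:defects}
\leavevmode
\begin{enumerate}[(1)]
\item The formula $\delta_2$ spreads to every finite depth $j\le n$.
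\item If $b<a=\infty$, then $\delta_0$ spreads to every depth.
\item If $a<b=\infty$, then each $\varepsilon_k$ with $k\ge1$ spreads to every depth.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We use induction on $j$. Let $j<n$, and let $\Box^{<j}\gamma_2$ be consistent, where $\gamma_2$ is a disjunction of instances of $\delta_2$. If a root satisfies this formula, then every path of length at most $j$ from it is reduced. Indeed, $(*)$ separates consecutive worlds, and an instance of $\delta_2$ separates worlds two steps apart. For each $i\le j$ we have $i<a$, so we can take a common expansion with a structure for $\Diamond^i\delta_0$. By Corollary~\ref{cor:spread}, $\delta_0$ spreads to depth $j+1$, say by means of $\gamma_0$.

Since also $j<b$, after renaming there is a structure whose root satisfies
\[
\Box^{<j}\gamma_2\ \land\ \Box^{<j+1}\gamma_0\ \land\ \Diamond^j\delta_1.
\]
Let $\Sigma$ be the set of subformulas of this formula. There is a path $x_0,\dots,x_{j+1}$ from the root with $x_j\models p$ and $x_{j+1}\models\Box\overline p$. It is $\Sigma$-reduced because of $\gamma_0$ and $\gamma_2$. Apply Lemma~\ref{lem:steer} to this path.

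Case (B) cannot occur. For $i'=i$ it is excluded by $(*)$, since $x_i\models\gamma_0$. For $i'=i-1$, the world $x_{i-1}$ satisfies a disjunct $\phi\land\Box\Box\neg\phi$ of $\gamma_2$, so $x_i\models\Box\neg\phi$. Then (B) would give both $y_i\models\Box\neg\phi^c$ and $y_{i+1}\models\phi^c$.

Thus, whenever $y$ ends a path of length $j$ from the new root and $yRz$, there is a $c$ with $y\models p^c$ and $z\models\Box\neg p^c$. Let $\psi$ be the conjunction of all atoms $p^c$ true at $y$. Then $y\models\psi\land\Box\Box\neg\psi$, and there are only finitely many possible $\psi$. Worlds reached in fewer than $j$ steps satisfy the copies of $\gamma_2$. Hence $\delta_2$ spreads to depth $j+1$.

(2) Take a structure for $\Diamond^b\delta_0$ and add a $3$-coloring. It has a world $z_0\models\delta_0$ of height at least $b$. For any $j$, choose a path $z_0,\dots,z_j$ along which the color increases by $1$ modulo $3$. We are in an $(a,b)$-frame, so all its edges can be reversed. Then $z_j,\dots,z_0$ is a reduced path in the structure generated by $z_j$, and Corollary~\ref{cor:spread} applies.

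(3) Take a structure for $\Diamond^a\delta_1$. Add a coloring $\lambda$ with colors $0,\dots,5$ and an unfolding of $(\tp,\lambda)$, with types over the subformulas of $\delta_1$. Pass to the structure generated by a world $z\models\delta_1$ of height at least $a$. This structure is reflexive. Let $z$ lie at the word $t$, and let the formula $\nu$ define the set of worlds lying at $t$.

Color $t$ by $0$, its other neighbors by $1$, and the remaining words by the parity of $\lambda$. This induces a $2$-coloring $c$ of the worlds. A world at $t$ sees itself and a world with a different value of $\lambda$. For $t'\ne t$, all neighbors of $t'$ are colored by parity, except possibly $t'$ and the next word on the way to $t$. So a world at $t'$ sees both colors too.

Worlds at $t$ are reflexive and satisfy $p\land\Diamond\Box\overline p$, so their successors satisfying $\Box\overline p$ do not lie at $t$. Therefore $\nu$ holds at the root $z$, and the following holds everywhere:
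\begin{equation}\label{eq:nu}
\nu\ \to\ \Box(c=0\to\nu)\land\Diamond(c=1\land\Box\neg\nu).
\end{equation}

Now fix $j$. Take a structure with a coloring $\kappa$ whose colors are $-j,\dots,k$, with $\kappa=0$ at the root. Amalgamate it successively with $k$ copies of the structure just built, so that in the $l$-th copy $c=1$ holds exactly where $\kappa=l$. Choose a path from the root on which $\kappa$ takes the values $0,-1,\dots,-j$. It is reduced, and by~\eqref{eq:nu} all copies $\nu_1,\dots,\nu_k$ of $\nu$ hold along it. By~\eqref{eq:nu} again, its last world satisfies the instance of $\varepsilon_k$ with $\bigwedge_l\nu_l$ for $p$ and $\kappa=l$ for $r_l$. Corollary~\ref{cor:spread} finishes the proof.
\end{proof}

\subsection{Proof of the classification}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta$ be true at a world $u_0$ of a $\D_{a,b}$-model $\N$. It suffices to show that $\theta$ is $\Lg$-consistent. Let $d$ be its modal depth, and let $k\ge1$ bound the number of its diamond subformulas. By seriality, for each world $u$ of $\N$ we can choose successors $s_1(u),\dots,s_k(u)$ that include a witness for every diamond subformula of $\theta$ true at $u$.

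By Lemma~\ref{lem:defects} and amalgamation, there is a structure whose root satisfies
\begin{itemize}
\item $\Box^{<\min(n,d)}\gamma_2$, for a disjunction $\gamma_2$ of instances of $\delta_2$;
\item if $b<a=\infty$, also $\Box^{<d}\gamma_0$, for a disjunction $\gamma_0$ of instances of $\delta_0$;
\item if $a<b=\infty$, also $\Box^{<d}\gamma_1$, for a disjunction $\gamma_1$ of instances of $\varepsilon_k$.
\end{itemize}
Take types over the subformulas of these formulas. Add a coloring $\lambda$ with colors in $\{1,\dots,k\}\times\{0,1,2\}$, and an unfolding $g$ of $(\tp,\lambda)$.

We consider only words at which some world lies. All worlds at a word have the same type, so we may speak of these subformulas being true at words. Since every world is reachable from the root, we have:
\begin{itemize}
\item[$(**)$] if $t'$ is a child of $t$, then some world at $t$ has a successor at $t'$.
\end{itemize}
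By induction on the level it follows that $\gamma_2$ holds at all words of level below $\min(n,d)$. Likewise $\gamma_0$ or $\gamma_1$, when present, holds at all words of level below $d$.

We define a map $\mu$ from words to $\N$. It sends the root word to $u_0$. Let $t'$ be a child of $t$.
\begin{enumerate}[(R1)]
\item Suppose that $a<b=\infty$ and that the level of $t$ is at least $a$ and less than $d$. Fix, depending only on $t$, a disjunct $\phi\land\bigwedge_l\Diamond(\psi_l\land\Box\neg\phi)$ of $\gamma_1$ true at $t$. The $\psi_l$ are mutually exclusive. Put $\mu(t'):=s_l(\mu(t))$ if $\psi_l\land\Box\neg\phi$ holds at $t'$, and $\mu(t'):=\mu(t)$ if there is no such $l$.
\item In all other cases put $\mu(t'):=s_l(\mu(t))$, where $l$ is the first component of $\lambda$ at $t'$.
\end{enumerate}
By induction on the level, the height of $\mu(t)$ is at least the level of $t$, and $\mu(t)R\mu(t')$ for each child $t'$. In the second case of (R1) this uses that a world of height at least $a$ is reflexive.

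Put $F:=\mu\circ g$. Let $w$ be reachable from the root in fewer than $d$ steps, so that $t:=g(w)$ has level below $d$.

\emph{Claim 1: if $wRv$, then $F(w)RF(v)$.} This has been shown if $v$ lies at a child of $t$.

Suppose $v$ lies at $t$. By $(*)$, neither $\gamma_2$ nor, when present, $\gamma_0$ holds at $t$. So the level of $t$ is at least $n$, and $a=n<\infty$. Hence $\mu(t)$ is reflexive.

Suppose $v$ lies at the parent $t^-$ of $t$. If the level of $t^-$ were below $n$, some disjunct $\phi\land\Box\Box\neg\phi$ of $\gamma_2$ would hold at $t^-$. By $(**)$, $\Box\neg\phi$ would hold at $t$, contradicting $wRv$. So the level of $t^-$ is at least $n$. If $b=n$, the edge $\mu(t^-)R\mu(t)$ can be reversed, as required. Otherwise $a<b=\infty$, and $\mu(t)$ was defined by (R1). The formula $\phi$ chosen there is true at $v$, so $\Box\neg\phi$ fails at $t$. Hence $\mu(t)=\mu(t^-)$, and this world is reflexive.

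\emph{Claim 2: for each $l\le k$, some successor $v$ of $w$ has $F(v)=s_l(F(w))$.} If (R2) applies to $t$, take successors with the colors $(l,0),(l,1),(l,2)$. At least one of them lies at a child of $t$. If (R1) applies, take a successor $v\models\psi_l\land\Box\neg\phi$. It does not lie at $t$, since then $w\models\Box\neg\phi$ and $v\models\phi$. It does not lie at the parent of $t$, where $\Box\neg\phi$ fails by $(**)$. So it lies at a child, and $F(v)=s_l(F(w))$.

Rename so that the atoms of $\theta$ are fresh, and interpret them by pulling back the valuation of $\N$ along $F$. They denote unions of fibers of $g$, so we still have a structure. By induction on a subformula $\psi$ of $\theta$: if $w$ is in the $j$-ball, $\psi$ has modal depth at most $d-j$, and $\psi$ is true at $F(w)$, then $\psi$ is true at $w$. Literals and Boolean cases are immediate, Claim~1 handles boxes, and Claim~2 handles diamonds. Thus $\theta$ holds at the root and is $\Lg$-consistent. By completeness of $\D_{a,b}$, we conclude that $\Lg=\D_{a,b}$.
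\end{proof}

Every logic between $\D$ and $\KTB$ satisfies the hypothesis of Theorem~\ref{thm:main}. So does every extension of $\D$ that is valid on at least one reflexive, symmetric, non-transitive frame. Together with Lemma~\ref{lem:matched}, this gives the following lists.

\begin{corollary}
The logics between $\D$ and $\KTB$ with the CIP, equivalently the UIP, are exactly those in~\eqref{eq:list}. In particular:
\begin{enumerate}[(1)]
\item those between $\D$ and $\T$ form the chain
\[
\D\subsetneq\dots\subsetneq\D\oplus\Box^2\rf\subsetneq\D\oplus\Box\rf\subsetneq\T;
\]
\item no logic strictly between $\T$ and $\KTB$, or strictly between $\KDB$ and $\KTB$, has the CIP.
\end{enumerate}
\end{corollary}

The theorem also constrains logics that are not serial, by Rautenberg's observation~\cite{Rau} that axioms without atoms preserve the CIP.

\begin{corollary}
Let $\Lg$ be any normal logic with the CIP. Then either $\Lg\oplus\rf\oplus\sy$ contains $\mathsf{S5}$, or $\Lg\oplus\Diamond\top$ occurs in~\eqref{eq:list} and hence has the UIP.
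\end{corollary}
\begin{proof}
If $\Lg\oplus\Diamond\top$ proves $\phi\to\psi$, then $\Lg$ proves $(\Box^{<k}\Diamond\top\land\phi)\to\psi$ for some $k$. An interpolant for the latter is an interpolant for the former. So $\Lg\oplus\Diamond\top$ has the CIP, and Theorem~\ref{thm:main} applies to it unless $\Lg\oplus\rf\oplus\sy$ proves transitivity.
\end{proof}

\section{Conclusion}\label{sec:concl}

Uniform interpolation for nested sequents extends from $\K$, $\D$, and $\T$ to all $\K_{a,b}$ and $\D_{a,b}$ with $(a,b)$ matched. Among the serial logics that stay non-transitive when reflexivity and symmetry are added, no method can reach further, because all the others lack even Craig interpolation.

The non-transitivity hypothesis cannot be dropped: $\mathsf{S5}$ has the UIP, and it is covered by neither of our theorems. We leave open the classification of the whole interval from $\T$ to $\mathsf{S5}$. We have also not classified the non-serial logics below $\KTB$, where formulas without atoms carry additional information. Finally, Lemma~\ref{lem:amalg} matches two prescribed roots, which relies on interpolation for implications. Whether interpolation for the global consequence relation gives the same list remains to be determined.

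\end{document}
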